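# Existence of queues for system optimal departure patterns of indivisible vehicles in tree networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai, Satsukawa and Akamatsu proved that the dynamic system optimal (DSO) state of a tree of bottlenecks has no queues when traffic is a fluid. This study asks whether the conclusion holds, at least approximately, for a large population of indivisible vehicles. We first show that it does so for all demands if and only if the headways of the bottlenecks admit a system of nested, disjoint arithmetic progressions. For all other capacities, there are demands under which a positive fraction of the vehicles queue in every optimal pattern, and prohibiting queues raises the cost by a factor bounded away from one. Next, we determine the worst case of this factor over all corridors. It is exactly $24-16\sqrt2\approx1.373$ for Vickrey's schedule delay cost, and we give the sharp constant for every convex power cost. Finally, for Vickrey's cost, we bound the factor by $\sqrt5$ in every tree of the model.

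*Keywords: departure time pattern, bottleneck model, atomic vehicles, dynamic system optimal assignment, no-wait scheduling*

## 1. Introduction

Queues are a pure loss in the standard fluid models of commuting with identical users. This holds for the single bottleneck of Vickrey (1969), for networks with one origin and one destination (Frascaria and Olver, 2019), and for the rooted trees of Sakai et al. (2022). The last result reduces the DSO problem to a linear programming (LP) problem without queues. Waiting can help fluid flows with several commodities (Groß and Skutella, 2015), but these trees carry only one.

An operator who implements the LP solution, for example by reservations, must give a time to each individual vehicle. One may expect this to be harmless, since equilibria of atomic models approach their fluid counterparts (Olver et al., 2024; Satsukawa et al., 2024). However, suppose that a bottleneck with a headway of three seconds feeds one with a headway of two seconds. Two upstream vehicles and one local vehicle can pass every six seconds if one of them waits for a second. If nobody may wait, they need seven seconds, and the lost seconds accumulate over the rush hour. We have found no study of what the elimination of queues costs in this setting.

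In this paper, we characterize the trees in which this cost is asymptotically negligible, find its exact worst case in corridors, and bound it independently of the tree. The closest mathematical result is due to de Bruijn and Erdős (1949). For any sequence on a circle of length one, the lower limit of $k$ times the smallest gap among the first $k$ points is at most $1/\ln4$, and this is sharp. Chen et al. (2017) obtained the same constant for online dispersion. These results concern the worst gap, whereas our objective is a total cost and the density of vehicles may vary freely over time. We obtain a family of sharp constants whose exponential growth rate is $\ln 4$. Our constructions borrow power-of-two periods with a variable base from Roundy (1985), and golden ratio scheduling from Itai and Rosberg (1984).

Section 2 gives the model, and Section 3 states the optimization problems. Section 4 presents the theorems, their consequences and their proofs. Section 5 discusses what remains open.

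## 2. Model settings

We use the network of Sakai et al. (2022). The origins $\mathcal N=\{1,\dots,N\}$ form a tree directed toward the destination $0$. Link $i$ leads from node $i$ to its parent $\underline i$, and $\mathcal B(i)$ is the set of children of $i$. The set $\overline{\mathcal N}(i)$ consists of $i$ and the origins upstream of it, and $\underline{\mathcal N}(i)$ consists of $i$ and the origins downstream of it. Branches that meet only at the destination do not interact, so we take $\mathcal B(0)=\{1\}$. A *corridor* is a tree with $\underline i=i-1$ for all $i$.

Link $i$ has capacity $\mu_i>0$ and *headway* $h_i=1/\mu_i$. Throughout, we retain the capacity condition of that paper:
$$
\bar\mu_i\equiv\mu_i-\sum_{j\in\mathcal B(i)}\mu_j\ge0\qquad\forall i\in\mathcal N. \tag{1}
$$
Note that $\sum_{j\in\overline{\mathcal N}(i)}\bar\mu_j=\mu_i$. Routes are unique, so we set the free-flow times to zero by shifting the clock at each node. Their cost is a constant and is omitted.

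Origin $i$ has $\lfloor nQ_i\rfloor$ vehicles, where the demand $Q\ge0$, $Q\ne0$, is fixed and $n\to\infty$. Each vehicle pays $\alpha>0$ per unit of queueing delay. A vehicle that reaches the destination at time $t$ also pays
$$
c(t)=\beta|t|^\theta\quad(t<0),\qquad c(t)=\gamma t^\theta\quad(t\ge0),
$$
where $\beta,\gamma>0$ and $\theta\ge1$. Vickrey's cost is the case $\theta=1$. We choose the monetary unit so that $\beta^{-1/\theta}+\gamma^{-1/\theta}=1$. The window $I(S)=\{t: c(t)\le S^\theta\}$ then satisfies
$$
|I(S)|=S,\qquad \int_{I(S)}c(t)\,dt=\frac{S^{\theta+1}}{\theta+1}. \tag{2}
$$
Constants in $O(\cdot)$ may depend on the network, the demand and the cost parameters, but not on $n$ or on the departure pattern.

## 3. Dynamic system optimal assignment problems

### 3.1. Physical conditions for indivisible vehicles

A *pattern* specifies the departure time of each vehicle and the order of simultaneous arrivals at each bottleneck. Bottlenecks are first-in-first-out point queues without vehicle holding. If vehicles reach bottleneck $i$ at times $\tau_1\le\tau_2\le\cdots$, they pass it at times
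$$
\sigma_k=\max\{\tau_k,\sigma_{k-1}+h_i\}=\max_{l\le k}\{\tau_l+(k-l)h_i\}, \tag{3}
$$
where $\sigma_0=-\infty$.

A pattern is *queue-free* if no vehicle is delayed. Equivalently, for every $i$, the destination arrival times of the vehicles from $\overline{\mathcal N}(i)$ are at least $h_i$ apart.

### 3.2. Formulation of the problems

Let $t_v$ be the destination arrival time of vehicle $v$, and let $w_v$ be its total queueing delay. We compare the following problems:
$$
\text{[DSO}_n\text{]}\qquad F_n=\min\sum_v\bigl(c(t_v)+\alpha w_v\bigr)\quad\text{over all patterns},
$$
$$
\text{[DSO}_n^0\text{]}\qquad F_n^0=\min\sum_v c(t_v)\quad\text{over queue-free patterns}.
$$
Both minima exist: for each choice of service orders, the feasible departure times form a closed set on which the cost is continuous and coercive.

The fluid problem of Sakai et al. (2022) is
$$
\text{[DSO-LP]}\qquad L=\min_{q\ge0}\sum_i\int c\,q_i\,dt
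\quad\text{s.t.}\quad
\sum_{j\in\overline{\mathcal N}(i)}q_j(t)\le\mu_i,\quad \int q_i\,dt=Q_i .
$$

We call a demand *nested* if $Q_i=\bar\mu_iT_i$ for numbers $T_i>T_{\underline i}$, where $T_0=0$. This is the usual situation in which more distant origins have longer arrival windows (Fu et al., 2022). Such demands form an open set when all the inequalities (1) are strict.

## 4. There are queues in the optimal solution unless the headways can be synchronized

### 4.1. Existence theorem and the price of eliminating queues

We call the network *synchronizable* if there are progressions $X_i=x_i+h_i\mathbb Z$ such that, for every $i$, the sets $X_j$ with $j\in\mathcal B(i)$ are pairwise disjoint subsets of $X_i$.

**Theorem 1** (*Existence theorem*).

1. If the network is synchronizable, then $F_n^0/F_n\to1$ for every demand.
2. Otherwise, for every nested demand there is $\varepsilon>0$ such that, for all large $n$, we have $F_n^0\ge(1+\varepsilon)F_n$, and every optimal solution to [DSO$_n$] delays at least $\varepsilon n$ vehicles by at least $\varepsilon$ each.

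The second theorem measures the loss. Define
$$
K_\theta=\Bigl[\,2(\theta+1)\bigl(1-2^{-1/(\theta+1)}\bigr)\Bigr]^{\theta+1}.
$$

**Theorem 2** (*Price of eliminating queues*).

1. For every tree and demand, $\limsup_n F_n^0/F_n\le5^{\theta/2}$.
2. For every corridor and demand, $\limsup_n F_n^0/F_n\le K_\theta$.
3. For every $\varepsilon>0$, there are a corridor and a nested demand with $\liminf_n F_n^0/F_n\ge K_\theta-\varepsilon$.

The sharp constant is $K_1=24-16\sqrt2\approx1.373$ for linear costs and $K_2\approx1.896$ for quadratic costs. As $\theta\to\infty$, $K_\theta^{1/\theta}\to\ln4$. The constants do not depend on $\alpha$, so the queues survive however costly waiting is.

**Corollary 1** (*Generic existence*). A corridor is synchronizable if and only if every ratio $\mu_i/\mu_{i+1}$ is an integer. For any tree with $N\ge2$, the second case of Theorem 1 holds for almost all capacities satisfying (1).

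Indeed, $X_j\subseteq X_i$ forces $h_j/h_i$ to be an integer. Conversely, in a corridor with integer ratios we can take $X_i=h_i\mathbb Z$.

**Corollary 2** (*Complexity*). It is NP-hard to decide whether $F_n^0/F_n\to1$ for every demand, even for a single merge.

Bar-Noy et al. (2002) proved the following problem NP-complete: given positive integers $l_j$ with $\sum_j1/l_j\le1$, decide whether there are pairwise disjoint residue classes with these moduli. This is synchronizability for a link of headway $1$ fed by links of headways $l_j$.

The loss is already appreciable in the example of Section 1. Take $h=(2,3)$, $Q=(1,4)$ and $\theta=1$. Lemmas 1 and 2 below, with $T=(6,12)$, give $F_n\sim27n^2$.

In a queue-free pattern, two consecutive upstream vehicles with $k$ local vehicles between them are at least $3+k$ apart. Hence, if $x\le n$ local and $y$ upstream vehicles arrive in $I(S)$, then $x+3y\le S+3$ and $2(x+y)\le S+2$. Integrating the number of vehicles outside $I(S)$ gives
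$$
F_n^0\ge\int_0^{13n}\Bigl(5n-1-\min\Bigl\{\frac S2,\frac{S+2n}3\Bigr\}\Bigr)dS=29.5\,n^2-O(n).
$$
Thus two bottlenecks suffice for a loss of more than 9%.

### 4.2. Proof of the fluid limit

We first show that [DSO-LP] is the correct limit when queues are allowed.

Several constructions use the following *relabeling*. Suppose that each subtree $\overline{\mathcal N}(i)$ contains at least as many vehicles as its total demand. Starting from the leaves, keep the required number at each origin and move the rest to its parent, with unchanged departure times. Discard those moved to the destination. This meets the demand exactly and adds no vehicle to any link. The same operation applies to fluid flows.

**Lemma 1.** There are numbers $T_i\ge T_{\underline i}$, with $T_0=0$, such that
$$
\sum_{j\in\overline{\mathcal N}(i)}(\bar\mu_jT_j-Q_j)\ge0\quad\forall i,
\qquad
\sum_jT_j^\theta(\bar\mu_jT_j-Q_j)=0. \tag{4}
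$$
For any such numbers, $L=\sum_i\bar\mu_iT_i^{\theta+1}/(\theta+1)$.

*Proof.* Minimize $\sum_j\bar\mu_j|T_j|^{\theta+1}/(\theta+1)$ over the variables with $\bar\mu_j>0$, subject to the inequalities in (4). This convex program is feasible and coercive. Its multipliers $\xi_i\ge0$ satisfy
$$
T_j=\Bigl(\sum_{i\in\underline{\mathcal N}(j)}\xi_i\Bigr)^{1/\theta}.
$$
Define the remaining $T_j$ by the same formula. Monotonicity is then clear, and complementary slackness gives the equality in (4).

Now take any such $T$, and let $L'$ be the claimed value. Define
$$
\rho_i=(nT_i)^\theta,\qquad P_i=(\rho_i-c)_+,\qquad p_i=P_i-P_{\underline i}\ge0 .
$$
By (2) and (4),
$$
\sum_i\rho_i\,nQ_i=(\theta+1)n^{\theta+1}L',\qquad
\sum_i\mu_i\int p_i=\sum_i\bar\mu_i\int P_i=\theta n^{\theta+1}L'. \tag{5}
$$
Take $n=1$. Since $c\ge\rho_i-\sum_{j\in\underline{\mathcal N}(i)}p_j$, every feasible flow costs at least $(\theta+1)L'-\theta L'=L'$. Conversely, send flow at rate $\bar\mu_i$ from each origin $i$ during $I(T_i)$, and relabel. The result is feasible and costs at most $L'$. ∎

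We fix such numbers $T_i$. For a nested demand, we use those in its definition. We call a time $t$ *idle* for link $i$ if no vehicle passes bottleneck $i$ in $(t-h_i,t]$, and we denote the set of idle times by $E_i$.

**Lemma 2.** Every pattern satisfies
$$
\sum_vc(t_v)\ge n^{\theta+1}L+\sum_i\mu_i\int_{E_i}p_i\,dt-O(n^\theta). \tag{6}
$$
Moreover, some pattern with all delays $O(1)$ costs at most $n^{\theta+1}L+O(n^\theta)$. Consequently, $F_n=n^{\theta+1}L+O(n^\theta)$.

*Proof.* Let $D_i$ be the counting measure of the passage times at bottleneck $i$. Following the transformation in Lemma 4.1 of Sakai et al. (2022), put
$$
\nu_i=D_i-\sum_{j\in\mathcal B(i)}D_j .
$$
Then $\nu_i(\mathbb R)=\lfloor nQ_i\rfloor$ and $\sum_i\nu_i=D_1$. In the fluid model, $\nu_i$ is nonnegative. Here we claim that
$$
\nu_i(J)\ge-N\qquad\text{for every interval }J. \tag{7}
$$

Let $x\le y$ be the first and last times in $J$ at which a vehicle reaches $i$ from $\mathcal B(i)$. If there are none, (7) is trivial. Let $s$ be the supremum of the times in $[x,y]$ at which nobody is waiting at $i$, with $s=x$ if there is no such time. Vehicles that arrive in $[x,s)$ pass in $[x,s]$. The queue is nonempty throughout $(s,y]$, so at least $\mu_i(y-s)-1$ vehicles pass in that period. By (1), at most $\mu_i(y-s)+N-1$ vehicles arrive from $\mathcal B(i)$ in $[s,y]$. This proves (7).

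Writing $c=\rho_i-P_i+(c-\rho_i)_+$, we obtain
$$
\sum_vc(t_v)=\sum_i\rho_i\lfloor nQ_i\rfloor-\sum_i\int p_i\,dD_i
+\int_0^\infty\sum_{i:\rho_i\le z}\nu_i(\{c>z\})\,dz .
$$
The set $\{c>z\}$ consists of two intervals, so the last integrand is at least $-2N^2$. For $z\ge\max_i\rho_i$, it equals $D_1(\{c>z\})\ge0$. The last term is therefore at least $-O(n^\theta)$.

The intervals $[\sigma,\sigma+h_i)$ that start at the passage times partition $\mathbb R\setminus E_i$. The function $p_i$ is unimodal, with total variation $O(n^\theta)$. Hence
$$
\int p_i\,dD_i\le\mu_i\int_{\mathbb R\setminus E_i}p_i\,dt+O(n^\theta).
$$
Together with (5), this gives (6).

For the upper bound, release $\lceil n\bar\mu_iT_i\rceil$ vehicles from each origin with $\bar\mu_i>0$, at spacing $1/\bar\mu_i$, starting at the left end of $I(nT_i)$. The sum of $c$ over the departure times is $n^{\theta+1}L+O(n^\theta)$. Relabel these vehicles. In any period of length $\ell$, at most $\mu_i\ell+N$ users of link $i$ depart.

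We bound the delays by the burstiness argument of Cruz (1991). Suppose that every vehicle reaching bottleneck $i$ has so far been delayed by at most $\Delta$. Then at most $\mu_i(\ell+\Delta)+N$ vehicles reach it in a period of length $\ell$. By (3), each waits there for at most $\Delta+Nh_i$. Induction from the leaves shows that all delays are $O(1)$. They change each vehicle's cost by $O(n^{\theta-1})$, which completes the proof. ∎

### 4.3. Proof of the existence theorem

The following lemma converts approximate timetables into bounds on $F_n^0$.

**Lemma 3.**

(a) Suppose that for each $n$ there is a queue-free pattern, not necessarily meeting the demand, with arrival times $O(n)$ and cost $(C+o(1))n^{\theta+1}$. Suppose also that each link $i$ carries at least $n\sum_{j\in\overline{\mathcal N}(i)}\bar\mu_jT_j-o(n)$ vehicles. Then $\limsup_n F_n^0/F_n\le C/L$.

(b) Let $s>0$, and let $Y_i\subset\mathbb R$ be disjoint sets with
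$$
|Y_i\cap[nx,ny]|=n(y-x)\bar\mu_i/s+o(n)\qquad\text{for all fixed }x<y.
$$
If the points of $\bigcup_{j\in\overline{\mathcal N}(i)}Y_j$ are at least $h_i$ apart for every $i$, then $\limsup_n F_n^0/F_n\le s^\theta$.

*Proof.* For (a), append $o(n)$ vehicles from each origin after the last arrival, at spacing $\max_ih_i$, to cover the shortfalls. They cost $o(n^{\theta+1})$. Then relabel, using (4), and apply Lemma 2.

For (b), send a vehicle from origin $i$ at each time in $Y_i\cap I(snT_i)$. There are $n\bar\mu_iT_i+o(n)$ such times. By (2), part (a) applies with $C=s^\theta L$. ∎

If the network is synchronizable, the sets $Y_i=X_i\setminus\bigcup_{j\in\mathcal B(i)}X_j$ satisfy (b) with $s=1$. Since $F_n^0\ge F_n$, the first part of Theorem 1 follows.

For the second part, we show that every sufficiently long period contains either unused capacity or a delay.

**Lemma 4.** If the network is not synchronizable, there is a positive integer $m$ with the following property. In any pattern, every closed interval of length $2m$ contains either

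- idle time of measure at least $1/m$ for some link, or
- a bottleneck passage of a vehicle whose total delay is at least $1/m$.

*Proof.* Suppose that there is a counterexample for every $m$, and translate its interval to $[-m,m]$. In this interval, the gaps between consecutive passages at bottleneck $i$ are at least $h_i$, and their excesses over $h_i$ sum to less than $1/m$. The first and last passages lie within $h_i+1/m$ of the endpoints. Along a subsequence, the passage times at each bottleneck $i$ therefore converge locally to a progression $X_i=x_i+h_i\mathbb Z$.

A vehicle that passes $j\in\mathcal B(i)$ in the interval passes $i$ less than $1/m$ later. Thus $X_j\subseteq X_i$. If the progressions of two children of $i$ had a common point, two distinct vehicles would pass $i$ at times whose difference tends to zero, contrary to (3). Hence the network is synchronizable, a contradiction. ∎

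Now suppose that the network is not synchronizable and the demand is nested. There is $\kappa>0$ such that $p_i\ge\kappa n^\theta$ on $I(nT_1/2)$ for every $i$. Choose $\Theta(n)$ disjoint closed intervals of length $2m$ in this window.

In a queue-free pattern, the first alternative of Lemma 4 holds in all these intervals. The idle term in (6) is then at least a positive constant times $n^{\theta+1}$. This gives $F_n^0\ge(1+\varepsilon)F_n$ for large $n$.

In an optimal pattern, the idle term is $O(n^\theta)$ by Lemma 2. The first alternative therefore holds in only $O(1)$ intervals, and the second holds in the rest. Each vehicle makes at most $N$ passages, so $\Theta(n)$ vehicles are delayed by at least $1/m$. This proves Theorem 1. ∎

### 4.4. Proof of the bounds on the price

**Upper bound for trees.** By (1), we can choose half-open intervals $U_i$ of length $\mu_i$ such that $U_i$ is the disjoint union of the $U_j$ with $j\in\mathcal B(i)$ and an interval $V_i$ of length $\bar\mu_i$. With $\varphi=(1+\sqrt5)/2$, define the disjoint sets
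$$
Y_i=\{k+l\varphi:\ k,l\in\mathbb Z,\ k+l(1-\varphi)\in V_i\}.
$$
For integers $(k,l)\ne(0,0)$,
$$
|k+l\varphi|\,|k+l(1-\varphi)|=|k^2+kl-l^2|\ge1 .
$$
Apply this to the difference of two points of $\bigcup_{j\in\overline{\mathcal N}(i)}Y_j$. The second factor is at most $|U_i|=\mu_i$, so the points are at least $h_i$ apart.

A point of $Y_i$ with index $l$ equals $l\sqrt5+O(1)$. The multiples of $\varphi$ are equidistributed modulo one, so there are on average $\bar\mu_i$ such points per value of $l$. Lemma 3(b) applies with $s=\sqrt5$, which proves part 1 of Theorem 2.

**Upper bound for corridors.** Here $h_1\le\dots\le h_N$ and $\bar\mu_i=1/h_i-1/h_{i+1}$, with $h_{N+1}=\infty$. Put $T(x)=T_i$ for $h_i\le x<h_{i+1}$, and $T(x)=0$ for $x<h_1$. We use the norm
$$
\|Z\|=\Bigl(\int_0^\infty|Z(x)|^{\theta+1}\,\frac{dx}{x^2}\Bigr)^{1/(\theta+1)}.
$$
Lemma 1 and integration by parts give
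$$
L=\frac{\|T\|^{\theta+1}}{\theta+1},\qquad
\sum_{j\ge i}\bar\mu_jT_j=\int_{h_i}^\infty T(x)\frac{dx}{x^2}=\int\frac{dT(b)}{\max\{b,h_i\}}. \tag{8}
$$

Fix a positive integer $M$, and set
$$
u_k=2^{k/M},\qquad \omega=\Bigl(\sum_{k=1}^Mu_k^{-1}\Bigr)^{-1},\qquad Z(x)=\omega\sum_{k=1}^MT(x/u_k).
$$
The function $Z$ is a nondecreasing step function with finitely many jumps, all to the right of $h_1$. To each jump point $b$, assign the time block $I(nZ(b))\setminus I(nZ(b-))$.

Schedule one vehicle at each point $bz$, $z\in\mathbb Z$, of this block whose distance from the boundary of the block exceeds $h_N$. If $2^r$ is the largest power of two dividing $z$, let the origin of this vehicle be the largest $i$ with $h_i\le2^rb$.

Let $H(b,h)$ be the least number of the form $2^rb$, with integer $r\ge0$, that is at least $h$. Within block $b$, the users of link $i$ are exactly the vehicles scheduled at multiples of $H(b,h_i)$. Vehicles in different blocks are more than $h_N$ apart. The pattern is therefore queue-free, and the number of vehicles on link $i$ is
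$$
n\int\frac{dZ(b)}{H(b,h_i)}+O(1)
=n\int\sum_{k=1}^M\frac{\omega}{H(u_kb,h_i)}\,dT(b)+O(1). \tag{9}
$$

We claim that
$$
\sum_{k=1}^M\frac{\omega}{H(u_kb,h)}\ge\frac1{\max\{b,h\}}. \tag{10}
$$
If $b\ge h$, then $H(u_kb,h)=u_kb$, and equality holds. If $b<h$, the numbers $H(u_kb,h)$ are precisely the $M$ members of $\{2^{l/M}b:l\in\mathbb Z\}$ in $[h,2h)$. The $k$th smallest of them is less than $u_kh$, and (10) follows.

By (8)–(10), every link carries enough vehicles for Lemma 3(a). By (2), the cost is
$$
n^{\theta+1}\sum_b\frac{Z(b)^{\theta+1}-Z(b-)^{\theta+1}}{(\theta+1)b}+O(n^\theta)
=\frac{n^{\theta+1}\|Z\|^{\theta+1}}{\theta+1}+O(n^\theta).
$$
Hence $\limsup_n F_n^0/F_n\le(\|Z\|/\|T\|)^{\theta+1}$. A change of variables gives $\|T(\cdot/u)\|=u^{-1/(\theta+1)}\|T\|$. By Minkowski's inequality,
$$
\frac{\|Z\|}{\|T\|}\le\frac{\sum_ku_k^{-1/(\theta+1)}}{\sum_ku_k^{-1}}
\ \xrightarrow[M\to\infty]{}\ 
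\frac{\int_0^12^{-s/(\theta+1)}\,ds}{\int_0^12^{-s}\,ds}
=K_\theta^{1/(\theta+1)}.
$$
This proves part 2.

**Lower bound for corridors.** Put
$$
a=\frac{\theta}{\theta+1},\qquad A=\frac1{2-2^a}>1,
$$
so that $K_\theta=((\theta+1)/A)^{\theta+1}$. Let $\eta_v$ be the headway of the first link on the route of vehicle $v$. The next inequality holds for all queue-free patterns, whether or not they are periodic.

**Lemma 5.** Take any vehicles of a queue-free pattern in a corridor, with arrival times $t_1<\dots<t_r$. Then
$$
\sum_{v=1}^r\eta_v^a\le A\sum_{v=1}^{r-1}(t_{v+1}-t_v)^a+h_N^a .
$$

*Proof.* We use induction on $r$. The case $r=1$ is clear.

Any two vehicles $v,v'$ share a link of headway $\min\{\eta_v,\eta_{v'}\}$. Remove a vehicle with the smallest value $\eta$. The gaps adjacent to it are at least $\eta$, and the left side decreases by $\eta^a$.

If the vehicle is first or last, the right side decreases by at least $A\eta^a\ge\eta^a$. Otherwise, two gaps $g,g'\ge\eta$ merge. Since $g^a+g'^a-(g+g')^a$ increases in each argument, the right side decreases by at least $A(2-2^a)\eta^a=\eta^a$. In both cases, the inequality follows from that for the remaining vehicles. ∎

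Consider the corridor and nested demand given by
$$
\lambda=1+N^{-1/2},\qquad h_i=\lambda^{i-1},\qquad T_i=h_i^{1-a},\qquad Q_i=\bar\mu_iT_i .
$$
Let
$$
G=\sum_i\bar\mu_ih_i=(N-1)(1-1/\lambda)+1,\qquad R=(Gh_N)^{1-a}.
$$
Then $L=G/(\theta+1)$ and $\sum_v\eta_v^a=nG+O(1)$. We take an optimal queue-free pattern and bound this sum over three sets of vehicles.

First, consider the vehicles arriving in $I(n)$. Their gaps $g$ are at least $h_1=1$, so $g^a\le g$. By Lemma 5, they contribute at most $An+O(1)$.

Second, each vehicle arriving outside $I(nR)$ pays at least $(nR)^\theta=n^\theta(Gh_N)^a$. These vehicles contribute at most $F_n^0/(n^\theta G^a)$.

Third, apply Lemma 5 to each of the two intervals of $I(nR)\setminus I(n)$. For each gap $g$, let $c_g$ be the cost of the vehicle at the end of the gap farther from time $0$. Different gaps correspond to different vehicles, so $\sum_gc_g\le F_n^0$. Moreover, $c\le c_g$ on the gap, so (2) gives
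$$
\sum_gg\,c_g^{-1/\theta}\le\int_{I(nR)\setminus I(n)}c(t)^{-1/\theta}\,dt=\ln R .
$$
Hölder's inequality now yields
$$
\sum_gg^a=\sum_gc_g^{1-a}\bigl(g\,c_g^{-1/\theta}\bigr)^a\le(F_n^0)^{1-a}(\ln R)^a .
$$

Adding the three contributions, we obtain
$$
nG\le An+\frac{F_n^0}{n^\theta G^a}+A(F_n^0)^{1-a}(\ln R)^a+O(1).
$$
Let $\varrho_N=\liminf_nF_n^0/F_n$, which is at most $K_\theta$ by part 2. Divide by $nG$, use Lemma 2, and pass to a subsequence attaining this lower limit:
$$
1\le\frac AG+\frac{\varrho_N}{(\theta+1)G^a}
+\frac{A}{\theta+1}\,\varrho_N^{1-a}\Bigl(\frac{\ln(Gh_N)}{G}\Bigr)^a .
$$
As $N\to\infty$, both $G$ and $\ln h_N$ are asymptotic to $\sqrt N$. The first two terms vanish, and the last factor tends to one. Therefore
$$
\liminf_{N\to\infty}\varrho_N\ge\Bigl(\frac{\theta+1}{A}\Bigr)^{\theta+1}=K_\theta .
$$
This proves part 3, and hence Theorem 2. ∎

## 5. Concluding remarks

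This study examined the non-existence theorem of queues for indivisible vehicles. The queue-free LP gives the correct limiting cost. For almost all capacities and every nested demand, however, that cost can be approached only by patterns with queues. Bounded delays suffice, and they absorb the mismatch between headways. Prohibiting them raises the optimal cost in a corridor by up to 37.3% under Vickrey's preferences, and this bound is sharp.

Two limitations remain. First, we have not determined the worst case for general trees; we have shown only that it lies between $K_\theta$ and $5^{\theta/2}$. Second, the model has single-file bottlenecks and fixed running times, so slowing down to meet a slot counts as waiting. A natural next step is to determine how the loss decreases when each vehicle is allowed a prescribed small delay.

## References

Bar-Noy, A., Bhatia, R., Naor, J., Schieber, B., 2002. Minimizing service and operation costs of periodic scheduling. *Mathematics of Operations Research* 27, 518–544.

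Chen, J., Li, B., Li, Y., 2017. Efficient approximations for the online dispersion problem. arXiv:1704.06823.

Cruz, R.L., 1991. A calculus for network delay, Part I: Network elements in isolation. *IEEE Transactions on Information Theory* 37, 114–131.

de Bruijn, N.G., Erdős, P., 1949. Sequences of points on a circle. *Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen* 52, 14–17.

Frascaria, D., Olver, N., 2019. Algorithms for flows over time with scheduling costs. arXiv:1912.00082.

Fu, H., Akamatsu, T., Satsukawa, K., Wada, K., 2022. Dynamic traffic assignment in a corridor network: Optimum versus equilibrium. *Transportation Research Part B* 161, 218–246.

Groß, M., Skutella, M., 2015. A tight bound on the speed-up through storage for quickest multi-commodity flows. *Operations Research Letters* 43, 93–95.

Itai, A., Rosberg, Z., 1984. A golden ratio control policy for a multiple-access channel. *IEEE Transactions on Automatic Control* 29, 712–718.

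Olver, N., Sering, L., Vargas Koch, L., 2024. Convergence of approximate and packet routing equilibria to Nash flows over time. arXiv:2402.04935.

Roundy, R., 1985. 98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems. *Management Science* 31, 1416–1430.

Sakai, T., Satsukawa, K., Akamatsu, T., 2022. Non-existence of queues for system optimal departure patterns in tree networks. arXiv:2205.06015.

Satsukawa, K., Wada, K., Iryo, T., 2024. Stability analysis of a departure time choice problem with atomic vehicle models. arXiv:2401.07455.

Vickrey, W.S., 1969. Congestion theory and transport investment. *American Economic Review* 59, 251–260.
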